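# First Order Methods Minimize a Random Non-Convex Function Either in Constantly Many Queries or Only by Learning It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case lower bounds for global optimization are exponential in the dimension $d$, but they say little about typical objectives. We study an arbitrary known function on an arbitrary compact subset of the unit ball, perturbed by an unknown isotropic Gaussian polynomial of degree $p$. We prove a dichotomy. Either a number of gradient queries independent of $d$ approximates the global minimum, or every adaptive method needs order $d^{p-1}$ gradient queries, which is enough to learn the whole function. We also show that, at any target value, $o(d^{k+1})$ adaptive linear measurements are no better than constantly many queries of order $k$. As an application, finding a near ground state of an Ising spin glass with $\mathsf{ALG}<\mathsf{OPT}$ requires $\Theta(d^p)$ measurements of the disorder.

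## 1 Introduction

First order methods are routinely applied to non-convex functions in high dimension. In the worst case, finding a global minimizer takes exponentially many queries [1]. Kesari and Honorio [2] study this question for adaptive methods with stochastic gradients, using a family of functions with exponentially many wells. They close by asking about differentiable functions, second order information and distributed methods. Their family is designed to be hard, so it leaves open how long a first order method takes on a typical smooth function.

The standard model of such a function is an isotropic Gaussian polynomial, also called a mixed $p$-spin glass. On the sphere and the cube, a bounded number of derivative evaluations reaches a value $\mathsf{ALG}$ [3, 4, 5]. This value equals the optimum $\mathsf{OPT}$ in some models and falls short of it in others. Huang and Sellke [6], building on [7], showed for even models that algorithms with Lipschitz dependence on the coefficients cannot pass $\mathsf{ALG}$. That class includes gradient descent run for a bounded number of steps, but not arbitrary methods run for polynomially many steps. The proofs also use Parisi functionals specific to these two domains.

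We make no assumption on the method or on the domain, and prove two theorems.

- **Integer exponents (Theorem 4.1).** For every $k\ge1$, a method making $o(d^{k+1})$ linear measurements can be replaced, at arbitrarily small loss, by one making $O(1)$ queries of order $k$.
- **Dichotomy (Theorem 4.2).** If a method with $o(d^p)$ measurements converges to the global minimum, then $O(1)$ gradient queries achieve any fixed accuracy.

Thus the first order complexity of global minimization is either $O(1)$ or $\Theta(d^{p-1})$.

The proofs follow the conditional mean of the method's final output as its answers arrive. Suppose this mean makes a large jump. The method then chose among many nearly orthogonal directions without looking at the degree $p$ part of the function, so a better choice existed. An optimal method therefore makes no large jumps. We show that gradient queries can imitate any method without large jumps.

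## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm of a vector or tensor and put $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. The unit ball of $\mathbb R^d$ is $\mathbb B$, and $P_V$ is the orthogonal projection onto $V$. A $\theta$-net of $\mathbb B$ is taken inside $\mathbb B$ with at most $(3/\theta)^d$ points, and $\tilde y$ is the net point nearest to $y$.

Constants $C,c$ depend only on the covariance $\xi$ and the order $k$ defined below. Asymptotic notation refers to $d\to\infty$ with the other parameters fixed. We add independent randomness to the probability space whenever needed.

### 2.2 Function class of interest

Fix $p\ge2$ and $\xi(s)=\sum_{a=1}^p\gamma_a^2s^a$ with $\gamma_p>0$. Let $G$ be a standard Gaussian vector in $\mathcal H=\bigoplus_{a=1}^p(\mathbb R^d)^{\otimes a}$, and set
$$\Phi(x)=(\gamma_a x^{\otimes a})_{a\le p},\qquad H(x)=d^{-1/2}\langle G,\Phi(x)\rangle .$$
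An *instance* is a nonempty compact set $\mathcal D\subset\mathbb B$ with a continuous function $f_0$ on $\mathcal D$. Both are known to the method and are otherwise arbitrary. The objective is
$$f=f_0-H .$$

Let $\|G\|_*$ be the maximum of $|\langle G,v_1\otimes\dots\otimes v_a\rangle|$ over $a\le p$ and $v_i\in\mathbb B$. A net argument gives $\mathbb E\|G\|_*^2\le Cd$. A *tensor polynomial* $\Psi$ is a fixed linear combination of tensor products of its vector arguments. On bounded sets, $\Psi$ is $O(1)$-Lipschitz and $\langle G,\Psi\rangle$ is $O(\|G\|_*)$-Lipschitz. These bounds control all rounding errors below.

### 2.3 Oracles

A *measurement* chooses $e\in\mathcal H$ and returns $\langle G,e\rangle$. A *query of order $k$* chooses any point of $\mathbb R^d$ and returns all derivatives of $H$ up to order $k$ there. Such a query consists of $O(d^k)$ measurements. Lower bounds for measurements therefore cover oracles of every order, with or without added independent noise.

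### 2.4 Non-convex optimization in the oracle model

A *method* has a random seed and unlimited computation. It measures adaptively and outputs $x\in\mathcal D$. Its *error* is
$$\mathbb E\big[f(x)-\min_{\mathcal D}f\big].$$
Let $\mathcal W(x)$ be the supremum of $d^{-1/2}\mathbb E\langle G',\Phi(x)\rangle$ over all couplings of $x$ with a standard Gaussian $G'$. Since $\mathbb Ef_0(x)$ depends only on the law of $x$,
$$0\le\mathcal W(x)-\mathbb EH(x)\le\text{error}. \tag{1}$$
All our transformations preserve the law of $x$. For this reason $\mathcal D$ and $f_0$ do not appear in the proofs of the two theorems.

## 3 Problem Formulation

We first write methods as Gaussian series and bound the cost of giving them hints about their output. We then describe the series that few queries can produce.

### 3.1 Methods as Gaussian series

Let $(\mathcal F_i)_{0\le i\le M}$ be a filtration, with $x$ measurable for $\mathcal F_M$. A vector $g_i$ is *fresh* if it is standard Gaussian, $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$. A *series* is a sum $S=\sum_iA_ig_i$ with fresh $g_i$ and predictable linear maps $A_i$.

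Suppose that $\Sigma=\sum_iA_iA_i^\top\preceq I$ on $\mathcal H$. The *completion* of $S$ is $S+(I-\Sigma)^{1/2}G'$, with $G'$ an independent standard Gaussian. The exponential martingale shows that, given $\mathcal F_t$, the completion has law
$$N\Big(\sum_{i\le t}A_ig_i,\ I-\sum_{i\le t}A_iA_i^\top\Big). \tag{2}$$
Hence the *value* $\mathrm{val}(S)=d^{-1/2}\mathbb E\langle S,\Phi(x)\rangle$ is at most $\mathcal W(x)$. Orthonormalizing the measurements of a method gives a series $\sum_te_tg_t$ of value $\mathbb EH(x)$.

**Lemma 3.1.** *Let $(g_i)$ be adapted to $(\mathcal F_i')$. Let $K_i<\infty$ be the relative entropy of the law of $g_i$ given $\mathcal F_{i-1}'$ with respect to the standard Gaussian. Then there are $\hat g_i$, fresh for $(\mathcal F_i')$, with*
$$\mathbb E\big[|g_i-\hat g_i|^2\mid\mathcal F_{i-1}'\big]\le2K_i .$$
*If the $g_i$ are fresh for $(\mathcal F_i)$ and $\mathcal F_i\subset\mathcal F_i'\subset\mathcal F_i\vee\sigma(\omega)$, then $\sum_i\mathbb EK_i$ is at most the mutual information $I(\omega;\mathcal F_M)$.*

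To *disclose* $\omega$ at time $s$ means to add it to the filtration from time $s$ on, and to replace each $g_i$ by $\hat g_i$. This does not change $g_i$ when $i\le s$ or when $\omega$ is $\mathcal F_{i-1}$-measurable. The lemma may also be applied conditionally on $\mathcal F_s$. By Cauchy–Schwarz, the value changes by at most
$$\big(2I(\omega;\mathcal F_M)/d\big)^{1/2}\Big(\mathbb E\sum_{i\text{ changed}}|A_i^\top\Phi(x)|^2\Big)^{1/2}. \tag{3}$$

**Lemma 3.2.** *Let $S$ be a series with $\Sigma\preceq I$, let $\Psi$ be a tensor polynomial, and let $z\in\mathbb B^3$ be random. If $\mathbb E\langle\Psi(z),\Sigma\Psi(z)\rangle\le\sigma^2\le1$, then*
$$|\mathbb E\langle S,\Psi(z)\rangle|\le C_\Psi\,\sigma\sqrt{d\log(3/\sigma)}.$$

Both proofs are in Appendix A.1.

### 3.2 Centering the output

**Lemma 3.3.** *Let $y\in\mathbb B$ be random, $\mathcal F$ a $\sigma$-field and $\tau\ge1$. From $\mathcal F$, $y$ and independent randomness one can draw a label $\lambda$ with at most $e^{5\tau}$ values and the following property. Put $\mathcal G=\mathcal F\vee\sigma(\lambda)$ and $w=y-\mathbb E[y\mid\mathcal G]$. Outside an event in $\mathcal G$ of probability at most $e^{-\tau}$,*
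$$\mathbb E[e^{\langle v,w\rangle}\mid\mathcal G]\le e^{|v|^2/2\tau}\quad\text{for all }v. \tag{4}$$
*Where (4) holds, $\mathrm{Cov}(y\mid\mathcal G)\preceq I/\tau$, and every $\mathcal G$-measurable linear map $B$ satisfies*
$$\mathbb E\big[|Bw^{\otimes\ell}|^2\mid\mathcal G\big]\le C_\ell\|B^\top B\|_F\,\tau^{-\ell/2}. \tag{5}$$

The proof is in Appendix A.2. We call this *labelling $y$ at scale $\tau$*. We always take $\tau\ge\sqrt d$, so the exceptional event is negligible.

Say that $x$ is *diffuse* given $\mathcal G$ if $\mathbb E\|\mathrm{Cov}(x\mid\mathcal G)\|_{\rm op}=o(1)$. Suppose this holds, and let $u=\mathbb E[x\mid\mathcal G']-\mathbb E[x\mid\mathcal G]$ with $\mathcal G'\supset\mathcal G$. For every $\mathcal G$-measurable subspace $V$ of bounded dimension and every $\ell\ge1$,
$$\|P_Vu\|_2=o(1),\qquad \big\|\mathbb E[u^{\otimes\ell}\mid\mathcal G]\big\|_2=o(1). \tag{6}$$
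Indeed, $\mathrm{Cov}(u\mid\mathcal G)\preceq\mathrm{Cov}(x\mid\mathcal G)$. Also $|\mathbb E[u^{\otimes\ell}\mid\mathcal G]|^2=\mathbb E[\langle u,u'\rangle^\ell\mid\mathcal G]$ for a conditionally independent copy $u'$.

### 3.3 What gradient queries can produce

A method that has committed to a component $m$ of its output can obtain a linear Gaussian field of variance $\xi'(|m|^2)$. The next lemma says that it may spend this variance in any adaptive way.

**Lemma 3.4.** *Let $N=\sum_iC_ig_i$ be a series in $\mathbb R^d$, and let $0=t_0\le\dots\le t_n=M$ be stopping times. Let $m_0=0$, let $m_j\in\mathbb B$ be $\mathcal F_{t_j}$-measurable, and put $V_j=\mathrm{span}(m_1,\dots,m_j)$. Suppose that $\|P_{V_j}x-m_j\|_2\le\theta\le1$ for all $j$ and that $\|x-m_n\|_2\le\theta$. Let $\kappa\ge0$ be a random variable with*
$$\sum_{i\le t_{j+1}}C_iC_i^\top\preceq\big(\xi'(|m_j|^2)+\kappa\big)I\qquad(0\le j<n).$$
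*Then some method with $n$ gradient queries has an output $x'$ distributed as $x$, with*
$$\mathbb EH(x')\ge d^{-1/2}\mathbb E\langle N,x\rangle-\sqrt{\mathbb E\kappa}-C_n\sqrt\theta .$$

**Lemma 3.5.** *For every $\epsilon>0$ there is $n$ with the following property. If $x$ is the output of a method with $o(d^2)$ measurements, then some method with $n$ gradient queries has an output $x'$ distributed as $x$, with $\mathbb EH(x')\ge\mathbb EH(x)-\epsilon-o(1)$.*

The proofs are in Appendices A.3 and A.4.

### 3.4 Frames

Fix $k$. For a subspace $V\subset\mathbb R^d$, let $\Pi(V)$ project $\mathcal H$ onto the span of the pure tensors with all but at most $k$ factors in $V$. Let $R(m,x)$ be the remainder at $x$ of the degree $k$ Taylor expansion of $\Phi$ about $m$. Then
$$(I-\Pi(V))\Phi(x)=R(P_Vx,x).$$
The projection $\Pi(V)$ increases with $V$. Its rank is $O(d^k)$ when $\dim V$ is bounded.

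A *frame series* of length $n$ has the form
$$\sum_{j=0}^n\big(\Pi(V_j)-\Pi(V_{j-1})\big)G_j ,\qquad \Pi(V_{-1}):=0 .$$
Here the $G_j$ are fresh. The $V_j$ are nested predictable subspaces with $\dim V_j\le j$, and they take $e^{O(d)}$ possible values.

**Lemma 3.6.** *Let $k\ge2$ and $\epsilon'>0$. There is $n$ such that every method with $T=o(d^{k+1})$ measurements yields a frame series of length $n$, for the same $x$, with value at least $\mathbb EH(x)-\epsilon'-o(1)$.*

*Proof.* Fix a small $\epsilon$, and put $\theta=\epsilon^3$ and $n=\lfloor\xi(1)/\epsilon^2\rfloor+1$. Choose $\tau=o(d)$ with $T+d^k=o(\tau^{k+1})$.

*Stages.* We rerun the method with extra measurements, orthonormalizing as we go. Set $m_0=0$ and $V_0=\{0\}$. Stage $0$ measures the range of $\Pi(V_0)$. Each stage $j=1,\dots,n$ has two phases.

1. Continue the method until it ends, or until the projection $Q_j$ onto the new directions of this phase satisfies $|Q_j\Phi(x)|>\epsilon$. Then label $x$ at scale $\tau$, given the seed and the answers, phase lengths and labels so far. Call the resulting $\sigma$-field $\mathcal G_j$, and put $m_j=\mathbb E[x\mid\mathcal G_j]$.
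2. Round $m_j$ to a $\theta$-net, put $V_j=V_{j-1}+\mathbb R\tilde m_j$, and measure the range of $\Pi(V_j)$.

The $Q_j$ are mutually orthogonal and $|\Phi(x)|^2\le\xi(1)$. So the method ends by stage $n$, and $m_n=x$. After stage $n$ we measure all remaining directions, so that $G=\sum_ie_ig_i$. We pad each phase to a fixed polynomial length, using $e_i=0$ and dummy normal answers.

Let $\rho_j$ be $|m_j-m_{j-1}|$ rounded up to a multiple of $\theta$. Since $(m_j)_{j\ge1}$ is a martingale in $\mathbb B$, we have $\sum_j\mathbb E\rho_j^2\le C$. We place $\rho_j$ and the length of the first phase in the filtration at the start of stage $j$. This does not change $\mathcal G_j$.

Let $\omega$ list all lengths, labels and $\rho_j$. Its entropy is $o(d)$. For each fixed value $a$ of $\omega$, the procedure is an ordinary method with independent standard normal answers. Given $\omega=a$, the seed and answers therefore have density at most $1/\mathbb P(\omega=a)$ with respect to their ordinary law. The chain rule gives $\sum_i\mathbb EK_i=o(d)$ in Lemma 3.1. At a cost $o(1)$ in value, and without changing the filtration, we may thus assume that the $g_i$ are fresh.

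*The frame series.* Disclose $\tilde m_j$ at the start of stage $j$, and let $D_j=\sum_ie_i(g_i-\hat g_i)$, summed over that stage. Only the first phase is affected, so $D_j$ is $\mathcal G_j$-measurable. Conditionally on the $\sigma$-field just before this disclosure,
$$\mathbb E\big[|D_j|^2\mid\cdot\,\big]\le2d\log(3/\theta). \tag{7}$$
Let $G_j$ be the completion of $\sum_ie_i\hat g_i$, summed over stage $j$. By (2) it is independent of $V_0,\dots,V_j$ and of all earlier stages. This defines a frame series $S$.

Let $P_j$ project onto everything measured up to the end of stage $j$. Put $R_j=(I-\Pi(V_j))\Phi(x)$ and $\Psi_j=R_{j-1}-R_j$. Since $P_j\Psi_j=\Psi_j$,
$$\sqrt d\,\big(\mathrm{val}(G)-\mathrm{val}(S)\big)=\mathbb E\langle G,R_n\rangle+\sum_{j=1}^n\mathbb E\langle P_{j-1}G+D_j,\Psi_j\rangle. \tag{8}$$

*The error terms.* The point $x$ is within $\theta$ of $V_n$, so the first term is at most $C\theta\sqrt d$.

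By (6), $\|P_{V_j}x-m_j\|_2\le\theta+o(1)$. The projection $P_j$ is $\mathcal G_j$-measurable and has rank $O(T+d^k)$. The remainder $R(m_j,x)$ involves only the powers $(x-m_j)^{\otimes\ell}$ with $\ell>k$. So (5) gives $\|P_jR(m_j,x)\|_2=o(1)$, and for large $d$,
$$\|P_jR_j\|_2\le C\theta. \tag{9}$$
Hence $\|P_{j-1}\Psi_j\|_2\le C\theta$. Lemma 3.2 then bounds $\mathbb E\langle P_{j-1}G,\Psi_j\rangle$ by $C\theta\sqrt{d\log(3/\theta)}$.

For the terms with $D_j$, delete the last direction of the first phase from both $D_j$ and $Q_j$. This costs at most $C\,\mathbb E\max_i|g_i-\hat g_i|=O(\sqrt{\log d})$. After the deletion we have two bounds on $Q_jR_{j-1}$.

- It equals $Q_j\Phi(x)$, so its norm is at most $\epsilon$.
- By (6), its conditional mean given $\mathcal G_j$ is within $C\theta$ in $L^2$ of $Q_jR(m_{j-1},m_j)$. That vector has norm at most $C\rho_j^3$, because $k\ge2$.

Combining these with (9),
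$$\big|\mathbb E[Q_j\Psi_j\mid\mathcal G_j]\big|\le\min(\epsilon,C\rho_j^3)+\mathrm{err}_j\le C\epsilon^{1/3}\rho_j^2+\mathrm{err}_j,\qquad\|\mathrm{err}_j\|_2\le C\theta .$$
The conditioning in (7) determines $\rho_j$. Therefore (8) is at most
$$C(\epsilon^{1/3}+n\theta)\sqrt{d\log(3/\theta)}+o(\sqrt d).$$
Since $n\theta\le C\epsilon$, a small enough $\epsilon$ proves the lemma. ∎

### 3.5 Series without jumps

Call a series *isotropic* if $\Sigma\preceq I$ and each $A_i$ is a combination of at most two projections $\Pi(V)$, with coefficients in $[-1,1]$. We require the subspaces to have bounded dimension. The subspaces and coefficients must also be predictable and take $e^{O(d)}$ possible values.

**Lemma 3.7.** *Let $S$ be an isotropic series with a bounded number $M$ of steps, and suppose that $x$ is diffuse given each $\mathcal F_i$. Put $u_i=\mathbb E[x\mid\mathcal F_i]-\mathbb E[x\mid\mathcal F_{i-1}]$. Then some method with $M+1$ gradient queries has an output $x'$ distributed as $x$, with*
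$$\mathbb EH(x')\ge\mathrm{val}(S)-C\big(\mathbb E\max_i|u_i|^2\big)^{1/2}-o(1).$$

The proof is in Appendix A.5.

## 4 Main Theorems and Proofs

**Theorem 4.1.** *For every $\xi$, $k\ge1$ and $\epsilon>0$ there are $\delta>0$, $n$ and $d_0$ such that the following holds for all $d\ge d_0$ and every instance. If a method with at most $\delta d^{k+1}$ measurements has error $E$, then some method with $n$ queries of order $k$ has error at most $E+\epsilon$.*

*Proof.* It suffices to treat sequences of methods with $o(d^{k+1})$ measurements. If no $\delta$ and $d_0$ worked for the resulting $n$, the counterexamples would form such a sequence.

The case $k=1$ is Lemma 3.5. For $k\ge2$ we implement the frame series of Lemma 3.6. The components of $G$ that do not affect $H$ can be drawn privately. By interpolation, queries of order $k$ at $(p+1)^j$ points of $V_j$ then determine $\Pi(V_j)G$, and they reveal nothing else.

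Given the past, $(\Pi(V_j)-\Pi(V_{j-1}))G$ is therefore standard Gaussian on its range, as in the frame series. The method draws each $V_j$, and finally $x$, from its conditional law in the frame series given the earlier subspaces and terms. This reproduces the law of $x$ and the value. ∎

In particular, a budget of $O(d^b)$ measurements with $b\ge1$ can always be cut to $O(d^{\lfloor b\rfloor})$, at arbitrarily small loss.

**Theorem 4.2.** *For every $\xi$ of degree $p\ge2$ and every $\epsilon>0$ there are $\delta>0$, $n$ and $d_0$ such that, for all $d\ge d_0$ and every instance, at least one of the following holds.*

1. *Some method with $n$ gradient queries has error at most $\epsilon$.*
2. *Every method with at most $\delta d^p$ measurements has error greater than $\delta$.*

In the second case, error $\delta$ requires $\Omega(d^{p-k})$ queries of order $k$, for each $k<p$. This is tight, since $O(d^{p-k})$ such queries determine $H$ by interpolation.

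*Proof.* For $p=2$ the claim follows from Lemma 3.5. Let $p\ge3$ and $k=p-1$. We choose the parameters in the following order.

- Fix a small $\eta$.
- Take $h$ small in terms of $\eta$, and put $J=\lceil\xi(1)/h\rceil+1$.
- Take $\mu<\eta$ small in terms of $\eta$ and $J$.
- Put $l_0=\lceil(J+1)/\eta^2\rceil$ and $\delta_0=\mu^{l_0+1}$.

Consider methods with $o(d^p)$ measurements and error at most $\delta_0$. As before, it suffices to build methods with boundedly many gradient queries and error $C\eta+o(1)$.

*Step 1: windows.* By Lemma 3.6 and (1), there is a frame series of bounded length with value at least $\mathcal W(x)-2\delta_0-o(1)$. Write each $G_j$ as $L^{-1/2}$ times a sum of $L=\lceil\xi(1)/h\rceil$ independent standard Gaussians, and reveal them one at a time. This gives an isotropic series $\sum_{i\le M}A_ig_i$ with $|A_i\Phi(x)|^2\le h$ for all $i$.

Choose random times $0=t_0\le\dots\le t_J=M$ greedily, so that each *window* $(t_{j-1},t_j]$ satisfies
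$$\sum_{t_{j-1}<i\le t_j}|A_i\Phi(x)|^2\le2h. \tag{10}$$

*Step 2: exhausting cheap hints.* For a finite random variable $\omega$, add $\omega$ and $(t_j)_j$ to the filtration at time $0$. Let $m_j^\omega$ be the resulting conditional mean of $x$ at time $t_j$. Let $Q(\beta)$ be the supremum of $\sum_{j=0}^J\mathbb E|m_j^\omega|^2$ over all $\omega$ with at most $e^{\beta d}$ values.

The function $Q$ is nondecreasing with values in $[0,J+1]$. So some $\beta=\mu^{2l}$ with $0\le l<l_0$ satisfies $Q(\beta)\le Q(\mu^2\beta)+\eta^2$. Choose $\omega$ attaining $Q(\mu^2\beta)$ within $\eta^2$. By Pythagoras, every $\omega'$ with at most $e^{\beta d/2}$ values satisfies
$$\sum_j\mathbb E\big|m_j^{(\omega,\omega')}-m_j^\omega\big|^2\le2\eta^2. \tag{11}$$

Call window $j$ *long* if $|m_j^\omega-m_{j-1}^\omega|>\eta$, and *short* otherwise. The expected number of long windows is at most $\eta^{-2}$.

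At time $0$, disclose $\omega$, the times $t_j$ and the list of long windows. At each time $i=0,\dots,M$, also label $x$ at scale $\sqrt d$ and disclose the label. We keep the names $\mathcal F_i$, $g_i$ and $S$ for the result. Now $x$ is diffuse at every time, and (3) gives
$$\mathrm{val}(S)\ge\mathcal W(x)-C\mu\sqrt\beta-o(1). \tag{12}$$
Put $m_j=\mathbb E[x\mid\mathcal F_{t_j}]$. By (11), $\sum_j\mathbb E|m_j-m_j^\omega|^2\le2\eta^2$.

*Step 3: revealing $m_j$ gradually.* Put $s_r=2^{r-1}\beta/(20J)$. Let $\bar r$ be the first index with $s_{\bar r}\ge J/\eta^2$; it is bounded in terms of our parameters.

Fix a window $j$, and put $\mathcal A_0=\mathcal F_{t_{j-1}}$. For $r=1,\dots,\bar r$, label $m_j$ at scale $s_rd$ given $\mathcal A_{r-1}$. Call the label $\lambda_r$ and set
$$\mathcal A_r=\mathcal A_{r-1}\vee\sigma(\lambda_r),\qquad b_{j,r}=\mathbb E[m_j\mid\mathcal A_r]=\mathbb E[x\mid\mathcal A_r].$$
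By the law of total covariance, $x$ is diffuse given each $\mathcal A_r$.

The first labels of all windows together take at most $e^{\beta d/4}$ values. So (11) applies to them, and (4) applies to the last labels. We obtain
$$\sum_j\mathbb E|b_{j,1}-m_{j-1}|^2\le2\eta^2,\qquad\sum_j\mathbb E|m_j-b_{j,\bar r}|^2\le\eta^2+o(1). \tag{13}$$
We add the independent randomness behind the labels of window $j$ to the filtration at time $t_j$. This changes none of the conditional laws above.

*Step 4: an optimal method has no jumps.* Fix $j$ and $1\le r<\bar r$, and put $w=b_{j,r+1}-b_{j,r}$. Let $B=B_{j,r}$ be the event that $|w|>\eta$ and $\lambda_r$ is not exceptional. We show that $B$ is unlikely by constructing a better coupling.

At time $t_{j-1}$, disclose $1_B$. This costs $o(1)$. Then, on $B$ only, disclose $\lambda_1,\dots,\lambda_{r+1}$. Given $1_B$, this information has entropy at most $20s_rd\,\mathbb P(B)$. It changes only steps of window $j$, and only on $B$. By (3) and (10), the completion $\hat G$ of the new series satisfies
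$$d^{-1/2}\mathbb E\langle\hat G,\Phi(x)\rangle\ge\mathrm{val}(S)-C\sqrt{s_rh}\;\mathbb P(B)-o(1).$$

Let $V$ be the largest frame subspace used up to time $t_{j-1}$, and define
$$\psi=(P_{V^\perp}w)^{\otimes p},\qquad G^+=\hat G+2^{-p}\sqrt{s_rd}\;\psi\,1_B .$$
Since $p>k$, we have $A_i\psi=0$ for all $i\le t_{j-1}$. By (2), given $\mathcal A_r$ and $B$, the vector $\hat G$ is Gaussian and independent of $\psi$. Its covariance is the identity on all possible values of $\psi$.

Put $\pi=\mathbb P(B\mid\mathcal A_r)$, and let $w'$ be an independent copy of $w$ given $\mathcal A_r$. Relative entropy is at most the logarithm of the second moment of the likelihood ratio. So, given $\mathcal A_r$ and $B$, the relative entropy of $G^+$ with respect to $\hat G$ is at most
$$\log\Big(\pi^{-2}\,\mathbb E\big[\exp\big(4^{-p}s_rd\,X^p\big)\mid\mathcal A_r\big]\Big),\qquad X=\langle w,P_{V^\perp}w'\rangle .$$
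Since $|X|\le4$, the exponent is at most $s_rdX^2/16$. By (4) and Jensen's inequality, $X$ is subgaussian with variance proxy $4/(s_rd)$. The expectation is therefore at most $\sqrt2$.

By convexity, the law of $G^+$ has relative entropy at most $\mathbb E[\pi\log(\sqrt2/\pi^2)]\le2$ with respect to the standard Gaussian. Lemma 3.1 places $G^+$ within distance $2$ in $L^2$ of a standard Gaussian. Hence
$$d^{-1/2}\mathbb E\langle G^+,\Phi(x)\rangle\le\mathcal W(x)+o(1).$$

Applying (6) to $\mathcal A_r$ and $\mathcal A_{r+1}$ gives $\langle P_{V^\perp}w,x\rangle=|w|^2+o(1)$ in $L^2$. Thus $\langle\psi,\Phi(x)\rangle=\gamma_p|w|^{2p}+o(1)$, and
$$\mathcal W(x)\ge\mathrm{val}(S)+\sqrt{s_r}\;\mathbb P(B)\big(2^{-p}\gamma_p\eta^{2p}-C\sqrt h\big)-o(1).$$
For small $h$, the bracket is at least $c\eta^{2p}$. Compare with (12) and sum the geometric series in $r$. For small $\mu$ this gives
$$\sum_{j,r}\mathbb P(B_{j,r})\le C\mu J^{3/2}\eta^{-2p}+o(1)\le\eta^2+o(1). \tag{14}$$

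*Step 5: conclusion.* Return to the series $S$ of Step 2. Replace each long window by $\bar r+1$ steps with $A_i=0$. These steps reveal $\lambda_1,\dots,\lambda_{\bar r}$ and then $\mathcal F_{t_j}$. The new series is isotropic, and $x$ is diffuse at each of its times.

The deleted terms satisfy $\mathbb E\sum|A_i\Phi(x)|^2\le2h/\eta^2$. By Lemma 3.2, deleting them lowers the value by at most $\eta$ when $h$ is small.

Let $u_i$ be the increments of the conditional mean in the new series. By (6) they are pairwise orthogonal up to $o(1)$. So in a short window, each has squared norm at most $|m_j-m_{j-1}|^2+o(1)$. Together with (11), (13) and (14), this gives
$$\mathbb E\max_i|u_i|^2\le C\eta^2+o(1).$$
Lemma 3.7 now yields a method with boundedly many gradient queries and the same output law. Its value is at least $\mathcal W(x)-C\eta-o(1)$, so its error is at most $\delta_0+C\eta+o(1)$. ∎

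We now identify hard instances on the cube $\mathcal D=\{\pm d^{-1/2}\}^d$, with $f_0=0$ and $\gamma_1=0$. Let $\mathsf{OPT}=\lim_d\mathbb E\max_{\mathcal D}H$. For a step function $\zeta\ge0$ on $[0,1]$, let $\varphi$ solve
$$\partial_t\varphi+\tfrac12\xi''(t)\big(\partial_y^2\varphi+\zeta(t)(\partial_y\varphi)^2\big)=0,\qquad\varphi(1,y)=|y|.$$
The algorithmic threshold of [5, 6] is
$$\mathsf{ALG}=\inf_\zeta\Big\{\varphi(0,0)-\tfrac12\int_0^1t\,\xi''(t)\zeta(t)\,dt\Big\}.$$
The strict inequality $\mathsf{ALG}<\mathsf{OPT}$ holds, for example, when $\xi(s)=s^p$ with $p\ge4$ even [6, Section 1.2].

**Corollary 4.3.** *If $\mathsf{ALG}<\mathsf{OPT}$, there is $\delta>0$ such that, for large $d$, every method on the cube with at most $\delta d^p$ measurements has error greater than $\delta$.*

The proof is in Appendix A.6.

## 5 Discussion

### 5.1 Comparison with worst-case bounds [1, 2]

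The bounds in [1, 2] concern specially constructed families. Ours concern a natural distribution of smooth functions, with any known function added. They apply to oracles of every order. They also apply to distributed methods, because only the total number of measurements matters. No exponential query bound can hold in our model, since $O(d^p)$ measurements determine $f$.

### 5.2 Comparison with stable algorithms [6, 7]

The results of [6] exclude every value above $\mathsf{ALG}$, for algorithms that read all coefficients but depend on them stably. Corollary 4.3 excludes only values near $\mathsf{OPT}$. It needs no stability, however, and it holds for up to $\delta d^{p-1}$ gradient steps, which is the optimal order. Neither statement implies the other.

### 5.3 Comparison with other query bounds

First order methods with a bounded number of steps are analyzed in [8, 9]. Adaptive query complexity has been studied for the continuous random energy model [10], and recently for the binary perceptron [11] and tensor PCA [12]. Each of the latter three concerns one model. To our knowledge, no published result gives a reduction or a dichotomy that is uniform over domains.

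Several of our tools come from earlier work.

- Lemma 3.1 is Talagrand's proof of the transportation inequality [13].
- Lemma 3.3 is a variant of the low-entropy decompositions into tilts of Eldan [14] and Austin [15].
- Expanding $H$ about barycenters with orthogonal increments follows Subag [3, 16]. Trees of such increments are central to [6].
- Lemma 3.4 is a version of incremental message passing [4, 5] for general domains, and Appendix A.6 uses the control argument of [5].

## 6 Conclusion

For Gaussian polynomial objectives on any domain, global minimization needs either boundedly many gradient queries or, in order of magnitude, as many as it takes to learn the function. The results concern expected error at fixed accuracy, and they count only queries. The methods we construct may query outside $\mathcal D$ and may be expensive to compute, and our constants are large. It remains open to find the correct dependence on $\epsilon$, and to decide whether the dichotomy holds for non-Gaussian objectives such as empirical risks.

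## References

[1] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[2] K. R. Kesari and J. Honorio. First order methods take exponential time to converge to global minimizers of non-convex functions. arXiv:2002.12911.

[3] E. Subag. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.*, 2021.

[4] A. Montanari. Optimization of the Sherrington–Kirkpatrick Hamiltonian. *FOCS*, 2019.

[5] A. El Alaoui, A. Montanari and M. Sellke. Optimization of mean-field spin glasses. *Ann. Probab.*, 2021.

[6] B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. arXiv:2110.07847.

[7] D. Gamarnik and A. Jagannath. The overlap gap property and approximate message passing algorithms for $p$-spin models. *Ann. Probab.*, 2021.

[8] M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

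[9] F. Benning and L. Döring. Gradient span algorithms make predictable progress in high dimension. *JMLR*, 2026.

[10] L. Addario-Berry and P. Maillard. The algorithmic hardness threshold for continuous random energy models. *Math. Stat. Learn.*, 2019.

[11] Query complexity and noise sensitivity share a threshold in the binary perceptron. arXiv:2612.24697.

[12] Optimal observation time and query complexity for spherical tensor PCA. arXiv:2612.43030.

[13] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

[14] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 2020.

[15] T. Austin. The structure of low-complexity Gibbs measures on product spaces. *Ann. Probab.*, 2019.

[16] E. Subag. Free energy landscapes in spherical spin glasses. arXiv:1804.10576.

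## A Detailed Proofs

### A.1 Proof of Lemmas 3.1 and 3.2

Condition on $\mathcal F_{i-1}'$. Map each coordinate of $g_i$ in turn, given the earlier coordinates, monotonically to a standard normal. Talagrand [13] shows that the mean squared displacement of this map is at most $2K_i$. For the second claim of Lemma 3.1,
$$\mathbb EK_i=I(g_i;\mathcal F_{i-1}')\le I(g_i;\omega\mid\mathcal F_{i-1})\le I(\mathcal F_i;\omega\mid\mathcal F_{i-1}).$$
Sum over $i$ by the chain rule.

For Lemma 3.2, note that $S$ is a conditional mean of its completion, so $\mathbb E\|S\|_*\le C\sqrt d$. Rounding $z$ to a $\sigma$-net therefore costs $O(\sigma\sqrt d)$. Disclose $\tilde z$ at time $0$. The inner product of the new series with $\Psi(\tilde z)$ has mean zero. As in (3), the change is $O(\sigma\sqrt{d\log(3/\sigma)})$. ∎

### A.2 Proof of Lemma 3.3

Let $\pi$ be the law of $y$ given $\mathcal F$. Choose measurably a maximizer $v_0$ of
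$$v\mapsto\log\int e^{\langle v,y\rangle}d\pi-\frac{|v|^2}{2\tau},$$
and let $\pi_1\propto e^{\langle v_0,y\rangle}\pi$. Stationarity shows that $\pi_1$ has mean $v_0/\tau$. Hence $|v_0|\le\tau$ and $d\pi_1/d\pi\le e^{2\tau}$. Comparing the values at $v_0+v$ and $v_0$ gives (4) for $\pi_1$.

Write $\pi=e^{-3\tau}\pi_1+(1-e^{-3\tau})\pi'$ and repeat with $\pi'$. After $\lceil\tau e^{3\tau}\rceil$ rounds, the remaining mass is at most $e^{-\tau}$. Let $\lambda$ be the index of the component, with the remainder as the exceptional value.

The covariance bound follows from (4) with small $v$. For (5), the left side equals $\langle B^\top B,\mathbb E[w^{\otimes2\ell}\mid\mathcal G]\rangle$. For a conditionally independent copy $w'$, which has $|w'|\le2$, (4) gives
$$\big|\mathbb E[w^{\otimes2\ell}\mid\mathcal G]\big|^2=\mathbb E[\langle w,w'\rangle^{2\ell}\mid\mathcal G]\le C_\ell\tau^{-\ell}.$$
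Now apply Cauchy–Schwarz. ∎

### A.3 Proof of Lemma 3.4

Put $c_j=\sum_{i\le j}(P_{V_i}-P_{V_{i-1}})m_i$ and $q_j=|c_j|^2\le n$. The increments of $c_j$ are exactly orthogonal, and $\|c_j-m_j\|_2\le(n+1)\theta$. The covariance hypothesis therefore holds with $q_j$ in place of $|m_j|^2$, for some $\kappa'$ with $\mathbb E\kappa'\le\mathbb E\kappa+C_n\theta$.

The method generates a copy of the given process step by step. At time $t_j$, for $j<n$, it queries $\nabla H(c_j)$. It forms $W_0=\sqrt d\,\nabla H(0)$ and, for $j\ge1$,
$$W_j=\sqrt d\,P_{V_j^\perp}\big(\nabla H(c_j)-\nabla H(c_{j-1})\big)+W_j'.$$
Here $W_j'$ is private Gaussian noise on $V_j$, of variance $\xi'(q_j)-\xi'(q_{j-1})$ per coordinate.

Let $v\perp V_j$ be a unit vector. The tensor $(D\Phi(c_j)-D\Phi(c_{j-1}))v$ has squared norm $\xi'(q_j)-\xi'(q_{j-1})$. Each of its terms has at least two factors orthogonal to $V_{j-1}$, so it is orthogonal to all earlier measurements. Given the past, $W_j$ is thus an isotropic Gaussian with that variance.

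The method keeps a reservoir $Z$, which has law $N(0,\Gamma)$ given the generated process. It adds each $W_j$ to $Z$. Before step $i$, it adds the least isotropic private noise that makes $\Gamma\succeq C_iC_i^\top$. It then splits $Z=C_ig_i+Z'$ into independent parts, by sampling $g_i$ from its conditional law given $Z$. It keeps $Z'$ and samples the rest of $\mathcal F_i$ from its conditional law.

The generated process has the correct law. The noise added to make up the deficits has total variance at most $\kappa'$ per coordinate, and the final reservoir is centered given $x'$. Hence
$$\mathbb E\Big\langle\sum_jW_j,\,x'\Big\rangle\ge\mathbb E\langle N,x\rangle-\sqrt{d\,\mathbb E\kappa'} .$$

The Taylor remainder $H(c_{j+1})-H(c_j)-\langle\nabla H(c_j),c_{j+1}-c_j\rangle$ involves at least two factors orthogonal to $V_j$. It is therefore a centered Gaussian at the time $c_{j+1}$ is chosen. So is $\langle W_j,c_j\rangle$ at the time $c_j$ is chosen. Summation by parts gives
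$$H(c_n)=d^{-1/2}\Big\langle\sum_jW_j,\,c_n\Big\rangle+\mathrm{err},\qquad\mathbb E\,\mathrm{err}=0,\quad\|\mathrm{err}\|_2=O(d^{-1/2}). \tag{15}$$
Finally, replace $c_n$ by $x'$ at a cost $C_n\theta$. ∎

### A.4 Proof of Lemma 3.5

Let $\sum_{t\le T}e_tg_t$ be the series of the method. Choose $\tau=o(d)$ with $T+d=o(\tau^2)$.

*Linearization.* Let $z_1,\dots,z_p$ equal $x$ plus independent $N(0,I/\tau)$ noises. Together they carry information at most $p\tau/2$. Define
$$Lv=\Big(\gamma_a\sum_{i\le a}z_1\otimes\dots\otimes z_{i-1}\otimes v\otimes z_{i+1}\otimes\dots\otimes z_a\Big)_a,$$
$$\Xi=Lx-\big(\gamma_a(a-1)\,z_1\otimes\dots\otimes z_a\big)_a .$$
Expand $\Xi$ in the noises. The constant term is $\Phi(x)$, and the linear terms cancel. With $b_t=L^\top e_t$ and $b_t^*=D\Phi(x)^\top e_t$, we get
$$\sqrt d\,\mathbb EH(x)=\mathbb E\sum_tg_t\langle e_t,\Xi\rangle,\qquad\mathbb E\sum_t\langle e_t,\Xi\rangle^2\le C+CT/\tau^2\le C,$$
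$$\mathbb E\sum_t|b_t-b_t^*|^2\le CT/\tau=o(d),\qquad\sum_tb_t^*b_t^{*\top}\preceq CI. \tag{16}$$

*Truncation.* Fix a small $\eta$ and put $n=\lceil\xi'(1)/\eta\rceil+1$. Maintain a level $\ell$, initially $\eta$, and a subspace $U$, initially zero. At time $t$ put $b_t'=\alpha_tP_{U^\perp}b_t$, with the largest $\alpha_t\in[0,1]$ such that
$$\sum_{s\le t}b_s'b_s'^\top\preceq\ell I .$$
The subspace $U$ stays invariant under this matrix. If $\alpha_t<1$, the matrix has a unit eigenvector $v\perp U$ with eigenvalue $\ell$, and we add $v$ to $U$. Note that $\sum_{s\le t}\langle v,b_s\rangle^2\ge\ell$.

After every $\lceil\eta^2d\rceil$ additions, raise $\ell$ by $\eta$. After $n$ raises, set all later $b_t'$ to zero. Let $t_j$ be the time of the $j$th raise, or $T$ if there is none.

Add the $z_i$ to the filtration at time $0$. At time $t_j$, label $x$ at scale $\tau$ and let $m_j$ be its conditional mean. Put $t_{n+1}=T$ and $m_{n+1}=x$. Expand $D\Phi$ about $m_j$, and use the covariance bound of Lemma 3.3 for the linear term and (5) for the others. This gives
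$$\mathbb E\sum_{s\le t_j}|b_s^*-D\Phi(m_j)^\top e_s|^2\le CT/\tau+o(1)=o(d).$$
We also have $D\Phi(m)^\top D\Phi(m)=\xi'(|m|^2)I+\xi''(|m|^2)mm^\top$. Sum over the $\lceil\eta^2d\rceil$ orthonormal vectors added at level $j\eta$. Whenever the $j$th raise occurs, we obtain
$$\xi'(|m_j|^2)\ge j\eta-o(1)\quad\text{in probability}.$$
In particular, the $n$th raise has probability $o(1)$. If the $j$th raise does not occur, then $m_j=x$, and $|x|\ge|m_i|-o(1)$ for all $i$ by (6). So the hypotheses of Lemma 3.4 hold for $C_t=b_t'$, with $\theta=o(1)$ and $\mathbb E\kappa\le\eta+o(1)$.

*Conclusion.* The final $U$ has dimension at most $C\eta d$, and this dimension is the number of times that $\alpha_t<1$. By (16),
$$\mathbb E\sum_t|b_t-b_t'|^2\le C\eta d+o(d).$$
Lemma 3.1 gives $\hat g_t$ that are fresh for the enlarged filtration, with $\mathbb E\sum_t|g_t-\hat g_t|^2=o(d)$. Since $\Xi-Lx$ is known at time $0$,
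$$\sqrt d\,\mathbb EH(x)=\mathbb E\Big\langle\sum_tb_t\hat g_t,\,x\Big\rangle+o(\sqrt d)\le\mathbb E\Big\langle\sum_tb_t'\hat g_t,\,x\Big\rangle+C\sqrt{\eta d}+o(\sqrt d).$$
Apply Lemma 3.4 and take $\eta$ small. ∎

### A.5 Proof of Lemma 3.7

Put $m_i=\mathbb E[x\mid\mathcal F_i]$ and $Y_l(y)=d^{-1/2}\langle A_lg_l,\Phi(y)\rangle$. We have $\mathbb EY_l(m_{l-1})=0$, and $\mathbb E\langle\nabla Y_l(m_{i-1}),u_i\rangle=0$ for $l<i$. Telescoping gives $\mathrm{val}(S)=\sum_i\mathbb EX_i(m_{i-1};u_i)$, where
$$X_i(m;u)=\sum_{l\le i}\big(Y_l(m+u)-Y_l(m)\big)-\sum_{l<i}\langle\nabla Y_l(m),u\rangle .$$

*Rounding.* Fix a small $\theta$. We write $\approx$ for equality up to $C_M\theta+o(1)$ in $L^2$. Round each $m_i$ to a $\theta$-net, and round $|u_i|$ to a multiple $\rho_i$ of $\theta$.

Let $z_i$ list the subspaces and coefficients of $A_1,\dots,A_i$, the points $\tilde m_0,\dots,\tilde m_{i-1}$, and $\rho_1,\dots,\rho_i$. Let $E_i$ be the orthogonal complement of all subspaces and points in $z_i$. Project $\tilde m_i-\tilde m_{i-1}$ onto $E_i$ and rescale it to length $\rho_i$, using any fixed direction in $E_i$ if the projection vanishes. Call the result $\bar u_i$. By (6), $\bar u_i\approx u_i$.

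*Decoupling.* Fix $i$, and disclose at time $0$ all of $z_i$ except $\rho_i$. This moves $g_1,\dots,g_{i-1}$ by $\mathcal F_{i-1}$-measurable vectors of $L^2$ norm $O(\sqrt d)$. Since $X_i(m;0)=0$, (6) shows that $\mathbb EX_i(\tilde m_{i-1};u_i)$ changes by $o(1)$. Disclosing $\rho_i$, which has bounded entropy, costs another $o(1)$. Thus
$$\mathbb EX_i(m_{i-1};u_i)\approx\mathbb E\hat X_i(\bar u_i),$$
where $\hat X_i$ is $X_i(\tilde m_{i-1};\cdot)$ built from standard Gaussians independent of $z_i$.

*Comparison with a linear field.* For $u\in E_i$, group the terms of $A_l\Phi(\tilde m_{i-1}+u)$ by the positions that $u$ occupies. Different groups are orthogonal. Given $z_i$, the field $\hat X_i$ on $E_i$ therefore has covariance $\nu_i(\langle u,u'\rangle)/d$, where $\nu_i$ is a polynomial with nonnegative coefficients.

Put $\sigma_i^2=\nu_i'(\rho_i^2)$. Then
$$\nu_i(\rho_i^2)-\nu_i(s)\le\sigma_i^2(\rho_i^2-s)\qquad(|s|\le\rho_i^2).$$
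So on the sphere of radius $\rho_i$, the increments of $\hat X_i$ are dominated by those of $d^{-1/2}\sigma_i\langle\chi,u\rangle$, where $\chi\sim N(0,I)$.

For a field $X$ and a finitely supported law $\pi$ of $u$, Kantorovich duality gives
$$\max_{\text{couplings}}\mathbb EX(u)=\inf_\phi\Big\{\mathbb E\max_u\big(X(u)+\phi(u)\big)-\int\phi\,d\pi\Big\}.$$
Apply the Sudakov–Fernique inequality with common mean $\phi$. We obtain $\chi_i\sim N(0,I)$, independent of $z_i$, with
$$\mathbb E\hat X_i(\bar u_i)\le d^{-1/2}\,\mathbb E\,\sigma_i\langle\chi_i,\bar u_i\rangle .$$

Draw each $\chi_i$ from its law given $(z_i,\bar u_i)$, using new randomness. The variable $z_i$ determines $(z_l,\bar u_l)$ for all $l<i$, so $\chi_i$ is independent of $(z_i,\chi_1,\dots,\chi_{i-1})$. Hence $N=\sum_i\sigma_i\chi_i$ is a series for the filtration $\sigma(z_{i+1},\chi_1,\dots,\chi_i)$, with everything revealed at time $M$. Both $\sigma_i\langle\chi_i,\tilde m_{i-1}\rangle$ and $\sigma_i\langle\chi_i,x-m_i\rangle$ have mean zero. Therefore
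$$d^{-1/2}\mathbb E\langle N,x\rangle\ge\mathrm{val}(S)-C_M\theta-o(1).$$

*The variance budget.* Define
$$F_i(y)=\sum_{l\le i}|A_lD\Phi(y)v|^2,$$
where $v$ is a unit vector orthogonal to $y$ and to all subspaces involved. By rotation invariance, the choice of $v$ does not matter. The function $F_i$ is Lipschitz on bounded sets, and $F_i(y)\le\xi'(|y|^2)$ because $\Sigma\preceq I$.

The quantity $\sigma_i^2/d$ is the variance of the derivative of $\hat X_i$, at a point of length $\rho_i$ in $E_i$, in an orthogonal direction. The orthogonality of the groups above then gives
$$\sigma_i^2=F_i(\tilde m_{i-1}+\bar u_i)-F_{i-1}(\tilde m_{i-1}).$$
These terms telescope:
$$\sum_{l\le i}\sigma_l^2\approx F_i(m_i)\le\xi'(|m_i|^2),\qquad|m_i|^2\approx|\tilde m_{i-1}|^2+|u_i|^2 .$$
Apply Lemma 3.4 with the points $\tilde m_0,\dots,\tilde m_M$ at times $0,\dots,M$. Its hypotheses hold by (6), with
$$\mathbb E\kappa\le C\,\mathbb E\max_i|u_i|^2+C_M\theta+o(1).$$
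Finally, let $\theta\to0$ slowly with $d$. ∎

### A.6 Proof of Corollary 4.3

By Theorem 4.2, it suffices to show that every method with $n-1$ gradient queries has $\mathbb EH(x)\le\mathsf{ALG}+o(1)$, for each fixed $n$.

Apply Gram–Schmidt to the query points followed by the output, adding arbitrary directions if necessary. This gives orthonormal vectors $v_1,\dots,v_n$ whose span contains $x$. Fix a unit vector $\alpha\in\mathbb R^n$, and put $c_j=\sum_{i\le j}\alpha_iv_i$ and $q_j=|c_j|^2$.

Define $W_1,\dots,W_n$ as in Appendix A.3, with $V_j=\mathrm{span}(v_1,\dots,v_j)$. As there, $W_j$ is independent of $v_1,\dots,v_j$ and $W_1,\dots,W_{j-1}$. Using independent bridges, embed $W_j$ as the increment over $[q_{j-1},q_j]$ of a Brownian motion $B_t$ with covariance $\xi'(t)I$. The process $c(t)=c_j$ on $(q_{j-1},q_j]$ is then predictable, and $|c(t)|^2\ge t$.

Fix $\zeta$, and let $\mathrm m(dt)=\xi''(t)\zeta(t)\,dt$ and $X_t=B_t+\sqrt d\int_0^tc\,d\mathrm m$. Apply Itô's formula to $\varphi(t,X_t^i)$ for each coordinate $i$. Using $|\partial_y\varphi|\le1$ and $ab-b^2/2\le a^2/2$, we get
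$$d^{-1}\sum_i|X_1^i|\le\varphi(0,0)+\tfrac12\int|c|^2d\mathrm m+o(1)\quad\text{in probability}.$$
The left side is at least $d^{-1/2}\langle X_1,x\rangle$. On the event $|x-c_n|\le\theta$, equation (15) shows that this is at least
$$H(x)+\int|c|^2d\mathrm m-C_\zeta\theta-o(1).$$
On that event, therefore,
$$H(x)\le\varphi(0,0)-\tfrac12\int_0^1t\,\mathrm m(dt)+C_\zeta\theta+o(1).$$

As $\alpha$ ranges over a finite $\theta$-net of the unit sphere of $\mathbb R^n$, these events cover the probability space. The variables $H(x)$ are uniformly integrable, so the bound also holds in expectation. Let $\theta\to0$ and minimize over $\zeta$. ∎
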